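# Raising the Gain Limit K < 1/π of Integrator-and-Pole Buck Converter Loops: Sharp Exponential Cost and Its Trade-Off with Ripple

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buck converter with loop gain $K\omega_s/(s(1+s/\omega_p))$ is known to be free of period doubling, for every duty cycle and every pole, when $K<1/\pi$. This paper determines how far the limit can be raised by inserting a fixed stable linear filter of unit DC gain. The modulator is of the latched trailing-edge type. The periodic orbit is required to be locally stable for all $\omega_p>0$ and all gains up to $K$. It is proved that a rational filter can reach any $K$, for all duty cycles at once, but that the least possible peak gain of the filter is $\exp(\pi^2K/4+O(K^{2/3}))$. At a single fixed duty cycle, filter gain can be exchanged for ripple. If the peak ripple at the comparator may reach $A$ ramp amplitudes, where $0<A\le\pi K/2$, then the leading term of the exponent is multiplied by exactly $(1-\sqrt{2A/(\pi K)})^2$.

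## I. Introduction

Let $\omega_s$ be the angular switching frequency of a buck converter and $D$ its duty cycle. Consider the loop gain

$$\frac{K\omega_s}{s(1+s/\omega_p)},\qquad p:=\omega_p/\omega_s. \tag{1}$$

Fang [1] calls this case $\mathcal C_5$. It is the high-frequency form of average current mode control with a type-II compensator and of voltage mode control with a type-III compensator. It also describes proportional control with a heavy load, where the output capacitor sets the pole.

The average model of (1) is always stable. The switched converter, however, can be unstable in a *window* of $p$ [2]. The closed-form critical condition of [1] explains this window. It also shows that $K<1/\pi$ excludes period doubling for *all* $D$ and $p$. The same limit is applied to other converters in [3].

Additional dynamics can stabilize a given operating point, for example by delayed feedback [4], [5]. Here a single filter must work wherever the pole lies. The closest known phenomenon is in sampled-data control. Generalized hold functions can stabilize several plants at once and give arbitrarily large gain margins [6], [7], at a price in intersample behavior and robustness [8]. Those results do not treat a modulator whose gain depends on the ripple, and they do not give the price for the family (1).

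Three questions are addressed:

1) Can a fixed filter raise the limit $1/\pi$ for all $D$ and $p$? Is there a ceiling that *no* filter can pass?

2) How much *peak gain* must such a filter have?

3) A large *ripple amplitude* was proposed as a sign of subharmonic oscillation in [9], and this was disputed in [1]. Does ripple help or hinder the removal of the window?

Sections II and III review the converter and its linearization. Section IV states the results, and Section V proves the lower bound. Sections VI and VII construct filters that match it. Section VIII returns to the three questions.

## II. Brief Review of Converter Operation

Take the switching period and the ramp amplitude as units, so that the ramp is $h(t)=t \bmod 1$. The switch signal $u$ is set to 1 by the clock. It is reset to 0, for the rest of the cycle, when the compensator output $y$ first meets $h$. The signal $-y$ is the response to $u-D$ of the loop gain

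$$T(s)=\frac{\kappa H(s)}{s(1+s/a)},\qquad \kappa=2\pi K,\quad a=2\pi p. \tag{2}$$

A *filter* is a function $H(s)=\int_{[0,\infty)}e^{-st}d\mu(t)$ with $H(0)=1$, where $\mu$ is a real measure and $\int e^{ct}d|\mu|<\infty$ for some $c>0$. This covers stable proper rational filters of any order, delay taps, and moving averages. The *peak gain* is

$$M=\sup_\omega|H(j\omega)|\ge1.$$

Let $u^0$ be the periodic square wave with duty cycle $D\in(0,1)$. Let $x$ be the zero-mean periodic response of $\kappa H(s)/s$ to $u^0-D$, and let $x_a$ be the periodic solution of $\dot x_a=a(x-x_a)$. The periodic compensator output is $y^0(t)=D+x_a(D)-x_a(t)$. The slope of $h-y^0$ at the switching instant is

$$\sigma(a)=1+\dot x_a(D).$$

The *ripple* of the design is $\max|x|$. It is the supremum, over all $p$, of the peak deviation of $y^0$ from its mean. For $H=1$ it equals $\kappa D(1-D)/2$. In general it is at most this number times the total variation of $\mu$.

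The following abbreviations are used throughout:

$$\lambda=e^{-a},\qquad \ell=1-\lambda,\qquad \phi=\phi(a)=\int_0^1e^{-at}dt=\frac{\ell}{a},\qquad w=1-z.$$

**Lemma 1.** *(a) If the ripple is at most $A$, then $\sigma(a)\le1+Aa+Aa^2$.*

*(b) Suppose $H(j2\pi k)=\rho\ge0$ for all integers $k\ne0$. Then the ripple is $A=\rho\kappa D(1-D)/2$, and $y^0\ge D$ on $[0,D]$. Moreover, $\sigma(a)$ is nondecreasing and $\sigma(a)\ge1+Aae^{-a}$.*

*Proof.* (a) One has $x_a(D)=\phi^{-1}\int_0^1e^{-at}x(D-t)\,dt$. Since $x$ has zero mean, $e^{-at}$ can be replaced by $e^{-at}-\lambda\in[0,\ell]$. Hence $|x_a(D)|\le Aa$. Now use $\sigma=1+a(x(D)-x_a(D))$.

(b) Here $x$ is $\rho$ times the triangular wave obtained for $H=1$. Also $\dot x_a=\rho\kappa(u_a-D)$, where $u_a$ is the periodic solution of $\dot u_a=a(u^0-u_a)$. On $[0,D]$, $u_a$ increases, so $y^0$ is concave. In addition,

$$y^0(0)-y^0(D)=\rho\kappa\int_0^1(u^0-D)(u_a-D)\,dt=\rho\kappa\int_0^1(u_a-D)^2dt\ge0 .$$

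Thus $y^0\ge D$ on $[0,D]$. Finally,

$$\sigma=1+\rho\kappa\left(\frac{1-e^{-aD}}{1-e^{-a}}-D\right).$$

The fraction is the probability of $[0,D]$ under the density $e^{-at}/\phi$ on $[0,1]$, so it increases with $a$. The bracket vanishes at $D=0$ and $D=1$, and its second derivative in $D$ is at most $-ae^{-a}$. It is therefore at least $ae^{-a}D(1-D)/2$. □

## III. Brief Review of Sampled-Data Analysis

The impulse response of (2) is $g(t)=\kappa\int_{[0,t]}(1-e^{-a(t-\tau)})d\mu(\tau)$. To first order, lengthening the $i$th pulse by $\delta_i$ adds an impulse of weight $\delta_i$ at time $i+D$. The linearized switching condition is

$$\sigma\delta_i+\sum_{k\ge1}g(k)\delta_{i-k}=0 .$$

Define

$$B(z,a)=\sum_{k\ge1}z^k\int_{[k-1,k)}e^{-a(k-t)}d\mu(t),\qquad\text{so that}\quad H(s)=B(e^{-s},-s). \tag{3}$$

Summing geometric series gives $\sum_{k\ge1}g(k)z^k=N(z,a)/(w(1-\lambda z))$, where

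$$N(z,a)=\kappa\left[(1-\lambda z)B(z,0)-wB(z,a)\right]. \tag{4}$$

This function is analytic for all complex $a$ and for $z$ in a neighborhood of the closed unit disk. It satisfies $N(0,a)=N(z,0)=0$ and $N(1,a)=\kappa\ell$. Put

$$Q_S(z,a)=S\,w(1-\lambda z)+N(z,a). \tag{5}$$

The converter is called *stable* if $y^0>h$ on $[0,D)$, $\sigma>0$, and $Q_\sigma(z,a)\neq0$ for $|z|\le1$.

For rational $H$ with poles $s_i$, the Jacobian $\Phi$ of the cycle-to-cycle map satisfies
$$\det(I-z\Phi)=\sigma^{-1}Q_\sigma(z,a)\prod_i(1-e^{s_i}z).$$
The last requirement then says that all sampled-data poles lie inside the unit circle. The L-plot of [1] is given by $1-\mathcal L=Q_\sigma(-1,a)/(2+2\lambda)$.

A filter is called *window-free up to $K$ at $D$* if the converter is stable for every $p>0$ and every gain in $(0,K]$. Dividing the gain by $1+t$ replaces $Q_\sigma$ by $Q_{\sigma+t}/(1+t)$. The requirement on the zeros is therefore

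$$Q_S(z,a)\ne0\qquad\text{for } |z|\le1,\ a>0,\ S\ge\sigma(a). \tag{6}$$

Quadratics will be tested with the identity

$$Sw^2+z(q+rw)=\tfrac14\left[(4S-q-2r)w^2+2r(1-z^2)+q(1+z)^2\right]. \tag{7}$$

Suppose $q$, $r$ and $4S-q-2r$ are positive. Divide (7) by $1-z^2$ and take real parts. This shows that its modulus is at least $r|1-z^2|/2$ on $|z|\le1$. It is also positive at $z=\pm1$, so it has no zero in the closed disk.

**Example 1.** (*One delay tap doubles the limit.*) Let $H(s)=(3+e^{-s})/4$, a delayed feedback of the type in [4], [5]. Then $M=1$, and Lemma 1(b) applies with $\rho=1$, so $\sigma>1$. Here $Q_\sigma$ has the form (7) with $S=\sigma$, $q=\kappa\ell$ and $r=(\sigma-\kappa/4)\ell$. For $\kappa\le4$, both $r$ and $4\sigma-q-2r=2\sigma(2-\ell)-\kappa\ell/2$ are positive. The filter is window-free up to $K=2/\pi$ at every $D$. □

## IV. The Cost of Removing the Window

For $0\le A\le\pi K/2=\kappa/4$, define

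$$\mathcal E(K,A)=\frac{\pi^2K}{4}\left(1-\sqrt{\frac{2A}{\pi K}}\right)^2=\frac\pi8\left(\sqrt\kappa-2\sqrt A\right)^2 . \tag{8}$$

The ripple is always evaluated at the full gain $K$.

**Theorem 1.** *Let $K\ge1/\pi$.*

*(a) If a filter is window-free up to $K$ at some $D\in(0,1)$, with ripple at most $A\le\pi K/2$, then*
$$\ln M\ge\mathcal E(K,A)-c\sqrt K,$$
*where $c$ is an absolute constant.*

*(b) If a filter is window-free up to $K$ at every $D\in(0,1)$, then, whatever its ripple,*
$$M\ge\frac{e^{\pi^2K/4}}{92K^2}.$$

**Theorem 2.** *Fix $D\in(0,1)$, and let $K$ be sufficiently large. For every $A\in[0,\pi K/2]$ and $\eta>0$, there is a proper rational filter that is window-free up to $K$ at $D$, has ripple at most $A+\eta$, and satisfies*
$$\ln M\le\mathcal E(K,A)+c_DK^{2/3}.$$
*The constant $c_D$ depends only on $D$. For $A=0$, one filter has these properties at every $D$, with an absolute constant.*

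**Example 2.** (*The critical condition alone does not reveal the cost.*) Let $H(s)=(1+e^{-s})/2$. Then $N(-1,a)=0$, so $\mathcal L=1-\sigma<0$ for all $K$, $D$ and $p$. No sampled-data pole ever equals $-1$. However, $M=1$, and Theorem 1(b) shows that the converter is unstable for some $D$, some $p$ and some $K\le2.7$. □

*Remarks:*

(a) The theorems concern local stability, and they take (2) as the exact loop gain.

(b) The lower bounds use arbitrarily small $p$, and Theorem 1(b) also uses arbitrarily small $D$. These are the ranges for which [1] states the limit $1/\pi$. No bound is claimed when the pole is known in advance.

(c) The number $K$ is the low-frequency gain of the loop. It need not equal the normalized crossover frequency.

(d) The filters of Theorem 2 establish that the exponent is sharp. Their order is not estimated, and they are not proposed as practical designs.

## V. Lower Bound: A Complex Value of the Pole

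A small *negative* value of $a$ makes the loop unstable at a rate close to $\sqrt{\kappa|a|}$. Every positive value must be stable. Since $N$ is analytic in $a$, the two facts force it to be large on the imaginary axis.

Using subharmonicity in a complex parameter is a device of Herman [10]. Using the Poisson integral to obtain design limits follows [11].

*Proof of Theorem 1.* Suppose the filter is window-free at $D$ with ripple at most $A$. Put $S(a)=1+Aa+Aa^2$ and

$$V(a)=\frac1{2\pi}\int_0^{2\pi}\ln\left|Q_{S(a)}(e^{j\theta},a)\right|d\theta,\qquad a\in\mathbb C .$$

This is an average of subharmonic functions of $a$, so it is subharmonic.

### A. Three Estimates

For $a>0$, Lemma 1(a) and (6) show that $Q_{S(a)}$ has no zero in the closed disk. For $a=0$ it equals $w^2$. Jensen's formula gives

$$V(a)=\ln S(a),\qquad a\ge0. \tag{9}$$

Next, $N(z,a)=a(\kappa+o(1))$ as $(z,a)\to(1,0)$. Put $a=-t^2$ and $z=1-ct$, with $c>0$ fixed and $t\downarrow0$. Then $Q_{S(a)}=t^2(c^2-\kappa+o(1))$. By the change of sign at $c=\sqrt\kappa$, there is a real zero at $z=1-(\sqrt\kappa+o(1))t$. Jensen's formula gives

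$$V(-t^2)\ge(\sqrt\kappa+o(1))\,t. \tag{10}$$

Finally, let $e_a(t)=e^{-at}$ on $[0,1]$ and $e_a=0$ elsewhere. The coefficient of $z^k$ in $N$ is $\kappa a\int_{k-1}^k(\mu*e_a)(t)\,dt$. This follows from (4) for a point mass, and then for every $\mu$ by linearity.

By the Cauchy–Schwarz inequality and Plancherel's theorem, the root mean square of $N$ on $|z|=1$ is at most $\kappa|a|M\|e_a\|_2$. That of $w(1-\lambda z)$ is at most $3\max(1,|\lambda|)$. Concavity of the logarithm gives

$$V(a)\le\ln\big(3S(|a|)+\kappa M|a|\big)+\max(0,-\mathbf{Re}\,a). \tag{11}$$

### B. An Integral Inequality

Fix $\beta>0$. For $\mathbf{Re}\,v>0$, use the principal square root to define

$$a(v)=-\frac{\beta v^2}{\sqrt{1+v^2}}=-\beta\left(\sqrt{1+v^2}-\frac1{\sqrt{1+v^2}}\right).$$

The numbers $\sqrt{1+v^2}$ and $v$ lie in the same quadrant, and their squares differ by 1. Hence $|\sqrt{1+v^2}-v|\le1$, and

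$$-\mathbf{Re}\,a(v)\le\beta(\mathbf{Re}\,v+1).$$

By (11), the subharmonic function $W(v)=V(a(v))-\beta\,\mathbf{Re}\,v$ is bounded above, apart from at most logarithmic growth at $\pm j$ and $\infty$.

On the boundary, $a(jt)$ is nonnegative for $|t|<1$ and imaginary for $|t|>1$. Its modulus is $a_t=\beta t^2/\sqrt{|1-t^2|}$. By (9) and (11), the boundary values of $W$ are at most

$$b(t)=\begin{cases}\ln S(a_t),&|t|<1,\\ \ln\big(3S(a_t)+\kappa Ma_t\big),&|t|>1.\end{cases}$$

It follows that $W$ is at most the Poisson integral of $b$. To handle the three exceptional points, subtract a small multiple of $\mathbf{Re}[v^{1/2}+(v-j)^{-1/2}+(v+j)^{-1/2}]$, apply the maximum principle, and let the multiple tend to zero.

Since $b$ is even and nonnegative, $W(v)\le(2v/\pi)\int_0^\infty b(t)t^{-2}dt$ for real $v>0$. Divide by $v$, let $v\downarrow0$, and use (10):

$$\sqrt{\kappa\beta}-\beta\le\frac2\pi\int_0^1\frac{\ln S(a_t)}{t^2}\,dt+\frac2\pi\int_1^\infty\frac{\ln(3S(a_t)+\kappa Ma_t)}{t^2}\,dt. \tag{12}$$

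### C. Choice of $\beta$

For part (a), the case $A=\kappa/4$ is trivial. Otherwise take $\beta=(\sqrt\kappa-2\sqrt A)^2/4$. Since $S(a)\le(1+Aa)(1+a)$, for $t<1$ one has

$$\ln S(a_t)\le\ln(1+A\beta t^2)+\ln(1+\beta t^2)-\ln(1-t^2).$$

Because $\int_0^\infty t^{-2}\ln(1+ct^2)\,dt=\pi\sqrt c$, the first integral in (12) is at most $\pi\sqrt{A\beta}+\pi\sqrt\beta+2\ln2$. The second is at most $\ln M+O(\ln\kappa)$, because $A,\beta\le\kappa/4$ and $\kappa\ge2$.

The choice of $\beta$ gives $\sqrt{\kappa\beta}-2\sqrt{A\beta}-\beta=\beta$. Hence $\ln M\ge\pi\beta/2-O(\sqrt\kappa)$, which is part (a).

For part (b), take $\beta=\kappa/4$ and let $D\to0$. The ripple of the fixed filter tends to zero. By dominated convergence, (12) holds with $S=1$. For $t>1$ one has $\kappa Ma_t\ge\kappa^2/2\ge2$, so $3+\kappa Ma_t\le\frac52\kappa Ma_t$. Also,

$$\int_1^\infty\ln\frac{t^2}{\sqrt{t^2-1}}\,\frac{dt}{t^2}=2-\ln2 .$$

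Therefore $\pi\kappa/8\le\ln(5e^2\kappa^2M/16)$. Part (b) follows from $5e^2\pi^2/4<92$. □

## VI. A Gain That Depends on the Pole

By (3), the shape of $\mu$ *within* a cycle enters the linearization through its Laplace transform at the pole. A fixed filter can therefore present different gains to different poles. The required gain must rise with slope about $\kappa$ at $a=0$, and must then stay below the stability limit of (7). This section constructs such a gain.

From now on, $\kappa$ is large, $0\le A\le\kappa/4$, and

$$n=\lceil\kappa^{1/3}\rceil,\qquad A_n=Ae^{-4/n}.$$

The notation $X\lesssim Y$ means $X\le e^{cn^2}Y$. The constant $c$ is absolute in this section. In Section VII it may depend on $D$, unless $A=0$.

**Lemma 2.** *There is a real function $\psi$ on $[0,1]$, with $\|\psi\|_1\lesssim e^{\mathcal E(K,A)}$, such that $f(a)=\int_0^1\psi(t)e^{-at}dt$ satisfies, for all $a\ge0$,*

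$$0\le f(a)\le4+4A_n\min(a,1/n),\qquad 0\le(\kappa+1)a-f(a)\lesssim a^2. \tag{13}$$

### A. Two Ingredients

Let $\mathsf T$ be the Chebyshev polynomial of degree $n^2$, and put

$$G(a)=\frac{1-\mathsf T(2e^{-a/n^3}-1)}{2na}.$$

On $[-1,1]$ one has $|\mathsf T|\le1$ and $|\mathsf T'|\le\mathsf T'(1)=n^4$. Hence $G(0)=1$ and $0\le G(a)\le\min(1,1/(na))$ for $a>0$. In particular,

$$aG(a)^2\le\min(a,1/n). \tag{14}$$

The absolute values of the coefficients of $\mathsf T(2v-1)$ sum to $\mathsf T(3)\le6^{n^2}$. So $G$ is the Laplace transform of a step function on $[0,1/n]$ bounded by $6^{n^2}$. It follows that $G$ has exponential type at most $1/n$, that $|G|\lesssim1$ on $\mathbf{Re}\,a\ge0$, and that $|1-G(a)|\lesssim a$ for $a\ge0$.

Next, define $\nu>0$ by $\sqrt{8\nu}=(1+4/n)\sqrt\kappa-2\sqrt{A_n}$. Then

$$\pi\nu=\mathcal E(K,A)+O(n^2). \tag{15}$$

Let $k_\nu(\tau)=\int_0^\infty e^{-\tau\cosh t}\cos\nu t\,dt$ be the Macdonald function of order $j\nu$. It is analytic for $\mathbf{Re}\,\tau>0$ and real for $\tau>0$. It satisfies $|k_\nu(\tau)|\le k_0(\mathbf{Re}\,\tau)$, and $k_0(\tau)=O(e^{-\tau})$ as $\tau\to\infty$. By [12, 6.576.4], for $s>0$,

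$$m_\nu(s):=\int_0^\infty\tau^{s-1}k_\nu(\tau)^2d\tau=\frac{2^{s-3}\,\Gamma(s/2)^2\,|\Gamma(s/2+j\nu)|^2}{\Gamma(s)}.$$

Let $\mathbb E$ denote the mean with respect to the probability density $\tau^{n-1}k_\nu(\tau)^2/m_\nu(n)$. Since
$$\frac{m_\nu(s+2)}{m_\nu(s)}=\frac{s}{s+1}\left(\frac{s^2}4+\nu^2\right),$$
one obtains

$$\mathbb E\tau^2\le\frac{n^2}4+\nu^2,\qquad(\mathbb E\sqrt\tau)^2\ge(\mathbb E\tau^{-2})^{-1/2}\ge\nu\sqrt{\frac{n-2}{n-1}}\ge\Big(1-\frac1n\Big)\nu. \tag{16}$$

The product formula for $\Gamma$ also gives

$$\frac{m_0(n)}{m_\nu(n)}=\prod_{k\ge0}\left(1+\frac{\nu^2}{(n/2+k)^2}\right)\le\frac{\sinh\pi\nu}{\pi\nu}\le e^{\pi\nu}. \tag{17}$$

### B. Proof of Lemma 2

Define

$$J(a,\tau)=\sqrt{A_n}\,G(a)\cos\sqrt{2a\tau}+\frac{\sin\sqrt{2a\tau}}{\sqrt a},\qquad F(a)=4a\,\mathbb E\,J(a,\tau)^2 .$$

The function $J^2$ is entire in $a$. For every $\delta>0$, one has $\sqrt{8|a|\tau}\le(1+\delta)|a|+2\tau/(1+\delta)$. Together with the decay of $k_0^2$, this shows that $F$ is entire, of exponential type at most $1+2/n$.

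**Positive axis.** The Cauchy–Schwarz inequality gives $aJ^2\le1+A_naG^2$. By (14),

$$0\le F(a)\le4+4A_n\min(a,1/n).$$

Also $|J(a,\tau)|\le J(0,\tau)=\sqrt{A_n}+\sqrt{2\tau}$, and $|J(a,\tau)-J(0,\tau)|\lesssim a(1+\tau^{3/2})$. With (16), these imply

$$0\le F'(0)a-F(a)\lesssim a^2,$$

$$F'(0)\ge\big(2\sqrt{A_n}+\sqrt8\,\mathbb E\sqrt\tau\big)^2\ge(1-1/n)(1+4/n)^2\kappa .$$

Thus $\vartheta:=(\kappa+1)/F'(0)$ is at most $1-4/n$ for large $\kappa$. Put

$$f(a)=F(\vartheta a)\,\phi(a/n^2)^{n+3}.$$

The last factor lies in $[0,1]$ and differs from 1 by at most $a$. So $f$ satisfies (13). Its exponential type is at most $(1-4/n)(1+2/n)+(n+3)/n^2\le1$.

**Right half-plane.** Let $\mathbf{Re}\,a>0$. Rotate the $\tau$-integral defining $F$ to the ray $\arg\tau=-\arg a$. This is allowed because the integrand is analytic and decays exponentially in the sector swept out.

On the new ray $a\tau>0$, so the sine and cosine are bounded by 1. The bound $|k_\nu(\tau)|\le k_0(\mathbf{Re}\,\tau)$ gives

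$$|F(a)|\le4\left(1+\sqrt{A_n|a|}\,|G(a)|\right)^2\left(\frac{|a|}{\mathbf{Re}\,a}\right)^n\frac{m_0(n)}{m_\nu(n)} .$$

For $\mathbf{Re}\,a\ge1$, one has $|\phi(a/n^2)|\le2n^2/|a|$. By (17), $|f(a)|\lesssim e^{\pi\nu}/|a|^2$ there.

**Inversion.** Let $\psi$ be the inverse Laplace transform of $f$ along $\mathbf{Re}\,a=1$. It is real, vanishes for $t<0$, and satisfies $|\psi(t)|\lesssim e^{\pi\nu}e^t$.

The Paley–Wiener theorem states that an entire function of exponential type at most 1 that is square integrable on the real line is the Fourier transform of a function supported in $[-1,1]$. Applied to $\omega\mapsto f(1+j\omega)$, it shows that $\psi$ vanishes for $t>1$. The norm bound now follows from (15). □

## VII. Upper Bound: Construction of the Filter

This section proves Theorem 2. Two designs are combined. The first fixes the DC gain and the ripple, and acts only near the multiples of $\omega_s$. The second provides stability at all other frequencies.

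### A. The Two Designs

Put

$$\gamma=\frac1\kappa,\qquad\rho=\frac{2A}{\kappa D(1-D)},\qquad\theta=\frac{1-\rho}2-\frac{1-\gamma}\kappa .$$

The first design is $H_1(s)=\rho+\phi(s)\,[1-\rho+\theta(1-e^{-s})]$. By (3) and (4),

$$B_1(z,a)=z\phi\,(1+\theta w)+\rho z(\lambda-\phi),$$

$$N_1(z,a)=\kappa z\left[\ell+\big(\theta\ell+(\rho-1)(\phi-\lambda)\big)w-\theta(\phi-\lambda)w^2\right].$$

The second design is specified by

$$N_2(z,a)=z\left[q-(1-\gamma)\ell w\right],\qquad q=\gamma\ell+(1-\gamma)f(a).$$

For all $a>0$,

$$\gamma\ell\le q\le\tfrac32\kappa\ell,\qquad|q-\kappa\ell|\lesssim\ell^2. \tag{18}$$

To check this, note that $\gamma+(1-\gamma)(\kappa+1)=\kappa$. By (13), $q\le\kappa a$ and $q\le5+\kappa/n$. These give the upper bound for $a\le1/2$ and $a\ge1/2$, respectively. The last estimate in (18) follows from (13) for $a\le1$, and from $\ell>1/2$ for $a\ge1$.

Uniformly in $a>0$, $\phi-\lambda=\ell/2+O(\ell^2)$. The choice of $\theta$ makes the coefficients of $zw$ in $N_1$ and $N_2$ agree to first order in $\ell$. Thus $\Delta=N_2-N_1$ satisfies

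$$|\Delta(z,a)|\lesssim\ell^2+\ell|w|^2,\qquad|z|\le1,\ a>0. \tag{19}$$

### B. Combining the Designs

The polynomial $\Delta(\cdot,a)$ is divisible by $z$, and it vanishes identically at $a=0$. Its coefficients are real linear combinations of $1$, $\lambda$, $\phi$ and $f$. Let $\Delta_\infty(z)$ be its limit as $a\to\infty$. For a small $\epsilon>0$, put

$$B(z,a)=B_1(z,a)+\frac{w}{\kappa(w+\epsilon)^2}\Big[(1-\lambda z)\Delta_\infty(z)-\Delta(z,a)\Big]. \tag{20}$$

The terms independent of $a$ cancel in the bracket. Hence $B(0,a)=0$, and the coefficient of each $z^k$ is a combination of $\lambda$, $\phi$ and $f$, with weights that decay geometrically in $k$. These three functions are Laplace transforms of measures on $(0,1]$. So (20) has the form (3), and it defines a measure $\mu$.

Since $B(1,a)=(1-\rho)\phi+\rho\lambda$, one has $H(0)=1$ and $H(j2\pi k)=\rho$ for $k\ne0$. Thus Lemma 1(b) applies, and the ripple equals $A$. Substituting (20) into (4) gives

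$$N=N_1+\zeta^2\Delta,\qquad\zeta=\frac w{w+\epsilon}. \tag{21}$$

On the closed disk, $\mathbf{Re}\,w\ge0$. Therefore $|\zeta|\le1$, $|w+\epsilon|\ge\epsilon$, and $|1-\zeta^2|\le2\epsilon/|w|$. For imaginary $a$, one has $|\lambda|,|\phi|\le1$ and $|f|\le\|\psi\|_1$. It follows from (3) and (20) that

$$M\lesssim e^{\mathcal E(K,A)}/\epsilon. \tag{22}$$

### C. Stability for Every Pole

**Lemma 3.** *One can choose $\epsilon$ with $1/\epsilon\lesssim1$ so that*

$$|Q_S(z,a)|\ge\frac{\gamma^2}{64}\,\ell|w|\qquad\text{for }|z|\le1,\ a>0,\ S\ge\sigma(a). \tag{23}$$

*Proof.* Note that $S\ge1$. Consider first the second design alone:

$$P(z)=Sw(1-\lambda z)+N_2=Sw^2+z(q+rw),\qquad r=(S-1+\gamma)\ell .$$

Here $\gamma S\ell\le r\le S$. Lemma 1(b) implies

$$\tfrac12(\sigma-1)(1+\lambda)\ge A_n\min(a,1/n).$$

Indeed, for $a\le2/n$ the left side is at least $Aae^{-2a}$. For $a\ge2/n$ it is at least $\frac12(\sigma(2/n)-1)$.

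By (13), the number $Y=4+2(S-1)(1+\lambda)$ is therefore at least $f(a)$. It is also at least $\max(4,2S)$. Hence

$$P(-1)=4S-q-2r=Y-3\gamma\ell-(1-\gamma)f\ge\gamma(Y-3)\ge\gamma S/2 .$$

By (7), $|P(z)|\ge\gamma S\ell|w||1+z|/2$. Also $P=S+(q+r-2S)z+(S-r)z^2$, so $|P'|\le4S$ on the disk. Thus $|P|\ge\gamma S/4$ when $|1+z|\le\gamma/16$. Together, these two bounds give

$$|P(z)|\ge\gamma^2S\ell|w|/32,\qquad|z|\le1. \tag{24}$$

*Case 1: $S|w|^2\ge\sqrt\epsilon\,\ell$.* By (19) and (21),

$$|Q_S-P|=|1-\zeta^2|\,|\Delta|\lesssim\frac{\epsilon\ell^2}{|w|}+\epsilon\ell|w|\le2\sqrt\epsilon\,S\ell|w| .$$

For $\epsilon=e^{-cn^2}$ with $c$ large enough, the error is at most half of the bound (24).

*Case 2: $S|w|^2\le\sqrt\epsilon\,\ell$.* Then $|w|\le\epsilon^{1/4}$. One has $|N_1-\kappa\ell|+|N_2-q|\lesssim\ell|w|$ and $Sw(1-\lambda z)=S\ell w+S\lambda w^2$. Hence

$$\left|Q_S-\left[S\ell w+\kappa\ell+\zeta^2(q-\kappa\ell)\right]\right|\lesssim\epsilon^{1/4}\ell .$$

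By (18), the real part of the bracket is at least $\kappa\ell-|q-\kappa\ell|\ge\gamma\ell$. After increasing $c$ if necessary, $|Q_S|\ge\gamma\ell/2$. This implies (23). □

### D. Reduction to Finite Order

The filter (20) contains delays. It is made rational in two steps, each of which preserves a bound of the form (23) *uniformly in $a$*. All earlier parameters are now fixed, and $\xi\in(0,1/2)$ is a small tolerance.

First, expand the bracket in (20) in terms of $\lambda$, $\phi$ and $f$. In that bracket, replace $\lambda$ by $\lambda_\xi=\xi^{-1}\int_{1-\xi}^1e^{-at}dt$. This leaves $B(z,0)$ and $B(1,a)$ unchanged, so the DC gain and the periodic orbit are unchanged. The bound (22) still holds. Since $|\lambda_\xi-\lambda|\le\xi ae^{-a/2}\le\xi\ell$, the change in $N$ is at most a fixed multiple of $\xi\ell|w|$.

The measure is now a mass $\rho$ at $t=0$ plus a density in $L^1((1+t)dt)$. Polynomials times $e^{-t}$ are dense in this space. Indeed, a function of at most linear growth that annihilates them has a Laplace transform vanishing to infinite order at $s=1$, so it is zero.

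Second, add to the density a real function $d$ such that the sum is a polynomial times $e^{-t}$, and

$$\int d(t)\,dt=0,\qquad\int(1+t)|d(t)|\,dt\le\xi.$$

The resulting filter is proper and rational, with $H(0)=1$. Its peak gain changes by at most $\xi$, and its ripple by at most $\kappa\xi$.

Write $\delta$ for the changes in this second step. For $|z|\le1$ and $a>0$, (3) gives

$$|\delta B(z,0)|\le\xi|w|,\qquad|\delta B(z,0)-\delta B(z,a)|\le\xi\ell .$$

Since $N=\kappa[\ell zB(z,0)+w(B(z,0)-B(z,a))]$, one has $|\delta N|\le2\kappa\xi\ell|w|$.

The signal $u_a$ in the proof of Lemma 1 has mean $D$ and peak-to-peak value at most $\ell$. Therefore $|\delta\dot x_a|=\kappa|d*(u_a-D)|\le\kappa\xi\ell$, and in particular $|\delta\sigma|\le\kappa\xi\ell$. For every $t\ge0$, the function $Q_{\sigma+t}$ thus changes by at most $4\kappa\xi\ell|w|$.

For small $\xi$, (23) shows that the final $Q_{\sigma+t}$ has no zero with $|z|\le1$ and $z\ne1$. At $z=1$ it equals $\kappa\ell\ne0$. So (6) holds.

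By Lemma 1(b) and the bound on $\delta\dot x_a$, the final orbit satisfies $y^0(t)-t\ge(1-\kappa\xi)(D-t)$ on $[0,D]$, and $\sigma\ge1-\kappa\xi>0$. The same bounds hold at every smaller gain. The filter is therefore window-free up to $K$.

Take $\xi\le\eta/\kappa$ to obtain the ripple bound. The bound on $M$ follows from (22) and $1/\epsilon\lesssim1$. If $A=0$, then $\rho=0$, and none of the choices or estimates depends on $D$. This completes the proof of Theorem 2. □

## VIII. Conclusion

The cost of making the loop (1) locally stable for every pole and every gain up to $K$ has been determined to leading exponential order. The results are collected in Table I.

**Table I. Least peak gain (infimum) of a window-free filter.**

| Duty cycles | Gain | Ripple allowed | $\ln M$ |
|---|---|---|---|
| All | $K\le2/\pi$ | Any | $0$ |
| All | $K\to\infty$ | Any | $\pi^2K/4+O(K^{2/3})$ |
| One fixed $D$ | $K\to\infty$ | $A\in(0,\pi K/2]$ | $\mathcal E(K,A)+O_D(K^{2/3})$ |

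The three questions have the following answers.

1) There is no ceiling. One delay tap doubles the limit of [1], and a fixed rational filter can reach any $K$ for all $D$ and $p$.

2) For all duty cycles at once, the asymptotic price is $\pi^2/4$ nepers, or 21.4 dB, per unit of $K$. No filter with $|H(j\omega)|\le1$ reaches $K=2.7$. Reaching $K=10$ requires a peak gain above $5\times10^6$, whatever the order of the filter.

3) Ripple helps. At a fixed $D$, a peak gain $e^{o(K)}$ is possible exactly when a ripple of at least $(1-o(1))\pi K/2$ ramp amplitudes is allowed. The unfiltered ripple is $\pi KD(1-D)\le\pi K/4$. A filter that does not enlarge it therefore needs $M>e^{0.21K}$ for large $K$, even at a single duty cycle.
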